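# Roll Calls as a Means to Coordinate: When an Unknown Number of Anonymous Agents Need No Monitoring Authority

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when self-interested, anonymous agents can share $R$ resources fairly and efficiently with no monitoring authority and no knowledge of their number $N$. The agents have a common start, common resource labels and noiseless one-bit feedback. A coalition of up to $c$ agents may pool its observations and deviate. In the limit of patient agents, the best share that one convention can sustain at every $N\ge R$ is exactly $R/N$ if $c<R$, and exactly $(R/(R+1))^{N-R}$ if $c\in\{R,R+1\}$. For $c\ge R+2$ no convention is self-enforcing.

The patience needed when $c<R$ follows a birthday law. Let $1/B$ be the probability that $c+1$ uniform draws from the resources are distinct. For $N\ge 2R$, consider achieving equilibrium and fair shares up to an error $1/(8N)$ at both populations $N$ and $N+1$. The least horizon that allows this lies between $B^{1-R/N}/(4N)$ and $O(N^9B)$.

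## 1 Introduction

Agents that share indivisible resources must learn to take distinct actions. In the standard example, $N$ wireless devices use $R$ channels, and simultaneous transmissions on a channel collide. Taking turns is efficient and fair, but a selfish device would like more turns than its share.

Danassis and Faltings [8] address this with a convention of courtesy, backed by a monitoring authority that enforces a quota on each agent. Their agents also observe a context signal of period $\lceil N/R\rceil$. Both devices presuppose that somebody has counted the agents. In an ad-hoc encounter nobody has, and an anonymous agent who takes two turns may look exactly like two agents who take one each. We ask whether the agents can do the counting themselves.

The answer rests on one physical constraint: an agent can use or sense only one resource at a time. A coalition of $c$ agents can therefore pose as $c+1$ agents until the first step in which its $c+1$ identities are due on different resources. If $c\ge R$, that step never comes. If $c<R$, the birthday paradox delays it, whatever the convention. We show that this attack determines both the best sustainable share, for $c\le R+1$, and the exponential order of the patience required, for $c<R$ and $N\ge2R$.

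Our contributions, in the model of Section 3.1, are as follows.

- **A convention, ROLLCALL,** which uses no authority, no context signal, and no knowledge of $N$ or of the discount factor. For $c<R$ it reaches a permanent, collision-free, efficient and fair schedule in $O((N+R)^8B)$ expected steps. The same expression bounds the expected *total* gain of a coalition member, however long the game lasts (Theorems 3.6 and 3.7).
- **The exact best share** that patient agents can sustain, for every $c$, $R$ and $N$ (Theorem 4.2). Against single deviators, two resources permit full efficiency. With one resource, the best total payoff per step is $N/2^{N-1}$.
- **A birthday law for patience** (Theorem 4.3). For $c<R$, $N\ge2R$ and error $1/(8N)$, a horizon polynomial in $N$ suffices if and only if $c=O(\sqrt{R\log N})$. The lower bound applies even if only two values of $N$ are possible.

## 2 Related Work

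Cigler and Faltings [6] introduced the back-off rule on which [8] builds. Schedule acquisition and symmetry breaking by obedient agents remain active topics [9, 17]. For strategic agents, symmetric equilibria of repeated allocation games were studied by Bhaskar [4], by Kuzmics, Palfrey and Rogers [12], and by Cigler and Faltings [7]. In these games the number of players is known.

Boursier and Perchet [5] construct approximate equilibria for multi-player bandits with at most as many players as arms. They estimate the number of players, and they note that several selfish players can mislead the estimate. Like them, we punish by accessing resources at random. Finite punishments for patient players go back to Aumann and Shapley [3]. Our solution concept is a version of the resilient equilibrium of Abraham et al. [1].

Posing as several agents is Douceur's Sybil attack [10]. Afek, Rafaeli and Sulamy [2] study it for rational agents in message-passing networks of unknown size. Mazorra and Della Penna [13] show that when identities are free, symmetric Sybil-proof mechanisms can hand out only a fraction $N/2^{N-1}$ of a reward. Our bound for $R=c=1$ is theirs, transferred to the repeated game by a simulation argument.

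Exposing false identities by occupying several channels at once is the radio resource test of Newsome et al. [16]. Mónica et al. [14] consider tests of both senders and receivers. Gilbert, Newport and Zheng [11] use radio resource tests to bound the number of false identities in ad-hoc networks. We borrow both kinds of test.

An equilibrium needs more than a bound on false identities. A single extra identity is profitable, and so is stalling the test while the resources lie idle. To our knowledge, the exact shares for general $c$ and $R$, the patience lower bound over all conventions, and the matching convention are new.

## 3 The ROLLCALL Framework

### 3.1 The Repeated Allocation Game

We use the stage game of [8]. There are $N\ge1$ agents, and resources $1,\dots,R$ whose labels are common to all. All agents start at step $0$ and never leave. In each step, each agent picks one resource and either *accesses* or *monitors* it. A sole access pays $1$, a collision pays $\zeta<0$, and monitoring pays $0$. The agent learns one bit: whether another agent accessed that resource. A resource is *busy* if somebody accesses it, and *free* otherwise. Constants in $O(\cdot)$ depend only on $\zeta$.

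A *convention* is one randomized strategy that all agents run with independent private coins. It does not take $N$ as an input. For a discount factor $\delta$, the *horizon* is $H=1/(1-\delta)$. When all $N$ agents follow the convention, each receives

$$u_N(\delta)=(1-\delta)\sum_{t\ge0}\delta^t\,\mathbb E[\text{payoff at step }t]\ \le\ \min\{1,R/N\}.$$

A *coalition* is a set of agents steered by one controller, who sees the feedback of all members. Each member is still limited to one resource per step. We measure a coalition by its payoff per member, which every member can obtain in expectation by drawing lots for the roles. The remaining agents follow the convention and are called *honest*.

**Definition 3.1.** A convention is *$(c,\epsilon)$-resilient at $(N,\delta)$* if no coalition of at most $c$ of the $N$ agents can obtain more than $u_N(\delta)+\epsilon$ per member. It *sustains* the shares $(y_N)_{N\ge1}$ against $c$ if, for every $N$:

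- $u_N(\delta)\to y_N$ as $\delta\to1$;
- for every $\epsilon>0$, it is $(c,\epsilon)$-resilient at $(N,\delta)$ for all $\delta$ close enough to $1$.

As in [8], we allow an error that vanishes with patience. Some error is unavoidable when $c,R\ge2$: two colluding agents can both succeed from step $0$, which two anonymous agents cannot guarantee.

Let

$$B(c,m)=\prod_{i=1}^{c}\Big(1-\frac im\Big)^{-1}\ \text{ for }c<m,\qquad B(c,m)=\infty\ \text{ for }c\ge m,$$

and write $B=B(c,R)$. Thus $c+1$ independent uniform draws from $m$ objects are distinct with probability $1/B(c,m)$. For $c<R$,

$$\frac{c(c+1)}{2R}\le\ln B\le\frac{(c+1)^2}{R}.\tag{1}$$

The lower bound uses $-\ln(1-z)\ge z$. For the upper bound, put $y=(c+1)/R$ and compare the sum with $R\int_0^y-\ln(1-z)\,dz=R\,(y+(1-y)\ln(1-y))\le Ry^2$.

### 3.2 Adopted Convention

Fix $1\le c\le R+1$. The convention has a target share $x_n$ and a margin $\gamma_M$:

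| | $x_n$ | $\gamma_M$ |
|---|---|---|
| Case I: $c<R$ | $\min\{1,R/n\}$ | $1/(2M^2)$ |
| Case II: $c\in\{R,R+1\}$ | $\min\{1,(R/(R+1))^{n-R}\}$ | $2^{-M}/(2M^2)$ |

For $n\ge R$ we have $x_n\le R/n$ in both cases, by Bernoulli's inequality. Put $J_n=2\lceil R/x_n\rceil$, which is nondecreasing in $n$.

Each agent is *unsettled*, *settled* or *ringing*, and all start unsettled. To *hop* is to access a uniformly random resource.

**Settled agents.** A settled agent has a name in a *rotation* on the names $1,\dots,n$, where $n\ge R$. Round $i=0,1,\dots$ starts $\lfloor iR/x_n\rfloor$ steps after the rotation begins. Each round has at least $n$ steps. Its first $n$ steps are *working* steps and the others are *idle*. In Case I there are no idle steps.

Successive rounds cycle through all $n!$ bijections $\pi:\mathbb Z_n\to\{1,\dots,n\}$ in a fixed order. In working step $s$ of a round, resource $r$ belongs to the name $\pi(s+r)$. Hence every name gets every resource once per round. Any $J_n$ consecutive steps contain a whole round.

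A settled agent accesses the resource that belongs to its name, if there is one. Otherwise it monitors a uniformly random resource. It is *alarmed* if it collides, finds a free resource in a working step, or finds a busy resource in an idle step.

**Ringing agents.** An alarmed agent rings: it accesses resource 1 in the next $J_n$ steps. It then becomes unsettled.

**Unsettled agents.** Time is divided in advance into consecutive *periods*, numbered $M=R+1,R+2,\dots$. An agent that is unsettled at the first step of a period is a *candidate* in that period and runs Algorithm 1. Any other unsettled agent hops, except in the last step of the period, when it accesses resource 1.

> **Algorithm 1: a candidate in period $M$.**
>
> 1. **Toll** ($F_M$ steps). Hop.
> 2. **Call** ($J_M$ steps). Access resource 1.
> 3. **Census** ($M^3$ steps). Access resource 1 in one uniformly chosen step, and monitor it in all the others. Let $m$ be the number of busy steps, including your own. Your name is the rank of your step among them. Record an objection if you collided or if $m>M$.
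> 4. **Audit** ($MQ_MD_M$ steps). For $i=1,\dots,M$, take part in $Q_M$ tests led by name $i$. If $i>m$, $m\le R$ or $m>M$, monitor resource 1 instead.
> 5. **Veto** (one step). If you have an objection, access resource 1. Otherwise monitor it. If it is free, settle in a rotation on $n=\max\{m,R\}$ names that begins in the next step.

To *broadcast* a bit string, an agent accesses resource 1 for each 1 and monitors it for each 0. The other candidates monitor it. A *test led by name $i$* takes $D_M=M\lceil\log_2R\rceil+\lceil\log_2M\rceil+2$ steps:

- (a) The leader broadcasts a uniformly random map $f:\{1,\dots,M\}\to\{1,\dots,R\}$.
- (b) The leader privately draws a uniform name $j\in\{1,\dots,m\}\setminus\{i\}$ and a fair bit $z$. For one step, each name $k\ne i$ monitors $f(k)$. The leader accesses $f(j)$ if $z=1$ and monitors it otherwise.
- (c) The leader broadcasts $j$.
- (d) Name $j$ broadcasts the bit it observed in (b).

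Codes are read modulo $R$ in (a) and modulo $M$ in (c), so every string has a meaning. The leader objects if one of its 0 bits was busy, or if the bit it hears in (d) differs from $z$.

With $B^*=B(\min\{c,R-1\},R)$, the remaining parameters are

$$W_M=R\,M!\,J_M,\qquad Q_M=\lceil2MB^*\ln W_M\rceil,$$

$$L_M=J_M+M^3+MQ_MD_M+1,\qquad F_M=2J_M+\lceil3L_M/\gamma_M\rceil.$$

Stages 2–5 take $L_M$ steps in total.

Finally, an agent whose own action differs from the prescribed one becomes unsettled, and is not a candidate until the next period. The strategy is thus defined after every history.

### 3.3 Rationality

The census and the audit leave resources unused, so a coalition would like to repeat them forever. The toll makes it pay for each repetition in advance. We first show that no interference can split the honest agents between schedules.

**Lemma 3.2.** *The following hold after any history.*

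1. *At the end of a call that some candidate has performed in full, no agent is settled.*
2. *If any agent settles at the end of a period, so does every agent that followed the convention throughout that period.*
3. *All settled agents follow the same rotation and have distinct names. If all $N$ agents are settled, then $n=\max\{N,R\}$.*

*Proof.* A rotation that precedes the call of period $M$ has $n\le M$ names, so the call contains one of its rounds. Every agent still settled is due on resource 1 in that round. It either collides or deviates, which gives (1).

If an agent settles, it performed the call and the veto step was free. By (1), no agent was settled at the veto. Ringing agents, unsettled non-candidates and objectors are all required to access resource 1 in that step. So every agent that follows the convention is a candidate with no objection, and it settles. This gives (2).

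By (1), all settled agents settled at the same veto. They saw the same busy steps in the census. Their own steps were distinct, since they did not object. If all $N$ agents settled, each accessed exactly one census step, so $m=N$. ∎

Now fix a coalition of size $a\le c$, and let $h=N-a$. The *excess* of a step is the coalition's payoff per member in that step, minus $x_N$. It is at most $1$.

If $ax_N\ge\min\{a,R\}$, the excess is never positive. This covers $N\le R$. It also covers $h=0$, where the only further possibility is $a=N=R+1$ with $ax_N=R$. In Lemmas 3.3–3.5 we therefore assume $N>R$ and $h\ge1$. Put $M_0=\max\{h,R+1\}$.

**Lemma 3.3.** *In a step in which all honest agents hop, the expected excess given the past is at most $-\gamma_M$, for every $M\ge M_0$.*

*Proof.* The coalition's expected total payoff is at most $\min\{a,R\}(1-1/R)^h$.

In Case I we have $R\ge2$ and $N+1\le R+h\le2M$. Also $(1-1/R)^h\le R/(R+h)\le R/(N+1)$. The expected excess is therefore at most $-R/(N(N+1))\le-\gamma_M$.

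In Case II put $q=R/(R+1)\ge1/2$. Then $ax_N\ge\min\{a,R\}q^h$, and

$$q^h-(1-1/R)^h=q^h\big(1-(1-R^{-2})^h\big)\ge2^{-h}R^{-2}.$$

The claim follows because $\min\{a,R\}/a\ge1/2$. ∎

#### 3.3.1 Name Monitoring

By Lemma 3.2, the honest agents always settle together. A *spell* runs from the first step of their rotation to the last step in which one of them is settled or ringing. It may be infinite. Let $b=n-h$ be the number of names that no honest agent holds. The spell is *fraudulent* if $a<R$ and $b>a$.

**Lemma 3.4.** *Given any history up to its start, period $M$ launches a fraudulent spell with probability at most $1/W_M$.*

*Proof.* Condition on the history up to the end of the census. A fraudulent spell has $n>N>R$. So we may assume that $a<R$, that all honest agents are candidates without objections, and that $N<m\le M$. Fix an honest name $i$, and a set $S$ of $a+1$ names that no honest agent holds.

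Consider a test led by $i$, given everything before it. The map $f$ is injective on $S$ with probability $1/B(a,R)\ge1/B^*$. In that case the coalition's $a$ members miss the resource $f(k)$ in step (b) for some $k\in S$. Let $j^*$ be the least such $k$. The coalition acts in (b) independently of $(j,z)$. Hence $j=j^*$ with conditional probability at least $1/M$, and $z$ remains a fair bit.

On this event, fix all randomness other than $z$. The coalition's feedback through (c) is the same for both values of $z$, and so are its actions through (d). If it alters a broadcast of $i$, then $i$ objects. Otherwise no honest agent broadcasts in (d), so $i$ hears the same bit for both values of $z$, and objects for one of them.

Each test led by $i$ thus causes an objection with conditional probability at least $1/(2MB^*)$. All $Q_M$ tests pass with probability at most $\exp(-Q_M/(2MB^*))\le1/W_M$. ∎

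A fraud that survives the audit does not last forever, because the rotation itself keeps testing the names at no cost. Define the *surplus* of a spell as the supremum, over $t\ge0$, of the total excess in its first $t$ steps.

**Lemma 3.5.** *A spell launched by period $M$ ends at most $2J_M$ steps after the first alarm of an honest agent. Given the history up to its start, its expected surplus is at most $W_M+2J_M$ if it is fraudulent, and at most $M^2+M+2J_M$ otherwise.*

*Proof.* The first alarmed honest agent rings through a whole round, which alarms all the other honest agents. They finish ringing within $J_n$ further steps. It remains to bound the excess up to and including the step of the first alarm.

*Fraudulent spells.* Here $a+1\le R<n$. Choose $R$ names that include $a+1$ non-honest names and exclude some honest name $i$. Every block of $n!$ rounds has a working step in which exactly these names are scheduled. If no alarm has occurred before that step, one of the resources of the $a+1$ names is free. Agent $i$ monitors it with probability at least $1/R$. The expected number of blocks up to the first alarm is therefore at most $R$, and each block has at most $M!\,J_M$ steps.

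*Other spells.* We claim that

$$b\,x_{h+b}\le a\,x_{h+a}.\tag{2}$$

In Case I we have $b\le a$, and $bR/(h+b)$ increases with $b$. In Case II the left side is $bq^{h+b-R}$, with $q=R/(R+1)$. This increases up to $b=R$, takes the same value at $b=R+1$, and then decreases. Since $b\le a\le R+1$ or $a\in\{R,R+1\}$, inequality (2) follows.

Up to the first alarm, the working steps of a round give the coalition at most $bR$. At most $tx_n/R+1$ rounds start in the first $t$ steps. By (2), working steps therefore give it at most $t\,ax_N+M^2$ during those steps.

An idle step in which the coalition accesses a resource causes an alarm with conditional probability at least $1/R$. The expected number of such steps up to the first alarm is at most $R\le M$. Each adds at most $1$ per member. ∎

### 3.4 Rate of Convergence

**Theorem 3.6.** *Suppose that all agents follow ROLLCALL. They settle at a time $\tau$ of finite expectation. From then on there are no collisions, and in the first $t$ steps of the rotation each agent has between $tx_N-R$ and $tx_N+R$ successes. If $c<R$, then $\min\{N,R\}$ resources are used in every step of the rotation, and*

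$$\mathbb E[\tau]=O\big((N+R)^8B\big).$$

*Proof.* Until they settle, all agents are candidates in every period, and their tests cause no objections. Let $M_1=\max\{N,R+1\}$. A period $M\ge M_1$ fails only if two agents choose the same census step. This has probability at most $\binom N2/M^3\le1/(2M)$. Period $M_1+k$ is therefore needed with probability at most $1/k!$.

In Case I we have $J_M=2M$, $Q_M=O(M^2B\log M)$ and $D_M=O(M\log M)$. Period $M$ thus has $O(M^6B\log^2M)=O(M^7B)$ steps, and summing gives the bound. In Case II it has at most $4^MB^*$ times a polynomial in $M$ steps, so the sum is finite.

By Lemma 3.2, the rotation has $n=\max\{N,R\}$ names, and $x_n=x_N$. If $N\ge R$, every name is held. If $N<R$, every agent is scheduled in every step and nobody monitors. In both situations no alarm ever occurs. Each round gives each agent $R$ successes. ∎

### 3.5 Honesty Pays Off

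**Theorem 3.7.** *Let $c\le R+1$. For every $N$ there is a finite $G$ such that, under ROLLCALL and for every $T$:*

1. *if all agents comply, each one's expected total payoff in the first $T$ steps is within $G$ of $Tx_N$;*
2. *any coalition of at most $c$ agents has an expected total payoff per member of at most $Tx_N+G$ in the first $T$ steps.*

*If $c<R$, then $G=O((N+R)^8B)$. For every $\delta$ we have $|u_N(\delta)-x_N|\le G/H$, and ROLLCALL is $(c,2G/H)$-resilient at $(N,\delta)$.*

*Proof.* By Theorem 3.6, part (1) holds with $(1+|\zeta|)\mathbb E[\tau]+R$ in place of $G$. For part (2) we may assume $N>R$ and $h\ge1$.

Call a period *active* if it has an honest candidate. If a spell is in progress at the start of an active period $M$, its first alarm has already occurred. By Lemma 3.5, it ends within $2J_M$ steps. Hence all honest agents hop in the last $\lceil3L_M/\gamma_M\rceil$ steps of the toll.

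Charge the following steps to an active period $M$:

- (i) those last steps of its toll;
- (ii) its stages 2–5;
- (iii) the spell that it launches, if any;
- (iv) the first veto step after that spell, if this step belongs to an inactive period.

These sets are disjoint. Outside spells all honest agents are unsettled, and every inactive period begins inside a spell. So all honest agents hop in every uncharged step. Whether a step is charged is determined by the past. By Lemma 3.3, the uncharged steps before $T$ have a total expected excess of at most $0$.

Now condition on a history in which period $M$ starts and is active. The calendar is deterministic. If its toll does not end before step $T$, only steps of type (i) count, and their expected excess is at most $0$.

Otherwise, Lemmas 3.4 and 3.5 bound the expected excess of the steps of types (ii)–(iv) before $T$ by

$$L_M+\Big(M^2+M+2J_M+\frac{W_M}{W_M}\Big)+1\ \le\ L_M+M^3+2J_M\ \le\ 3L_M,$$

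where we used $M\ge2$. By Lemma 3.3, the steps of type (i) contribute at most $0$ if $M<M_0$, and at most $-3L_M$ if $M\ge M_0$.

The total expected excess before $T$ is therefore at most $\sum_{M<M_0}3L_M$. This does not depend on $T$, and in Case I it is $O((N+R)^8B)$.

For the discounted claims, let $e_t$ be the expected excess at step $t$ and $S_T=\sum_{t<T}e_t$. Then $\sum_t\delta^te_t=(1-\delta)\sum_{T\ge1}\delta^{T-1}S_T$, which is a weighted average of the $S_T$. Apply this to both (1) and (2). ∎

The convention also forgives. After any history, both parts of Theorem 3.7 hold for the continuation, with a constant that may depend on the length of that history (see the Appendix). For long-run average payoffs, ROLLCALL is thus an exact equilibrium against coalitions of size at most $c$ after every history.

## 4 Limits of Self-Enforcement

The bounds in this section apply to all conventions, including those tailored to $\delta$ or to a known range of populations.

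### 4.1 Impersonation

**Theorem 4.1.** *Let $N\ge c\ge1$, and let $\rho=B(c,N+1)/B(c,R)$, so that $\rho=0$ when $c\ge R$. If a convention is $(c,\epsilon)$-resilient at $(N,\delta)$, then*

$$u_{N+1}(\delta)\le\frac{c}{c+1}\big(u_N(\delta)+\epsilon\big)+\rho H.\tag{3}$$

*Proof.* A coalition of $c$ agents runs $c+1$ independent virtual copies of the convention. Let $\theta$ be the first step in which the copies pick $c+1$ distinct resources.

Before $\theta$, the coalition places one member on each resource picked by a copy. That member accesses the resource if some copy does, and monitors it otherwise. Spare members monitor. From step $\theta$ on, all members monitor.

Before $\theta$, the coalition learns whether an outsider accessed each picked resource, so it can compute the feedback of every copy. The outsiders receive exactly the feedback that $c+1$ real agents would cause. We can therefore couple the play, until $\theta$, with a compliant execution on $N+1$ agents.

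On each resource, the coalition earns at least what the copies earn. The two amounts are equal if at most one copy accesses it. Otherwise the copies earn at most $2\zeta$, and the coalition earns at least $\zeta$. From $\theta$ on, the coalition earns $0$, while the corresponding agents in the compliant execution earn at most $c+1$ per step. Its normalized total payoff is thus at least

$$(c+1)\Big(u_{N+1}(\delta)-(1-\delta)\sum_{t\ge0}\delta^t\Pr[\theta\le t]\Big).\tag{4}$$

If $c\ge R$, then $\theta=\infty$. Otherwise, fix a step of the compliant execution, and let $n_r$ agents pick resource $r$. The $N+1$ agents are exchangeable. Given these counts, a fixed set of $c+1$ agents picks distinct resources with probability

$$\frac{\sum_{|I|=c+1}\prod_{r\in I}n_r}{\binom{N+1}{c+1}}\ \le\ \frac{\binom R{c+1}\big(\frac{N+1}R\big)^{c+1}}{\binom{N+1}{c+1}}\ =\ \rho,$$

by Maclaurin's inequality. Hence $\Pr[\theta\le t]\le(t+1)\rho$, and (4) is at least $(c+1)(u_{N+1}(\delta)-\rho H)$. Resilience bounds the coalition's total by $c(u_N(\delta)+\epsilon)$. ∎

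The proof is unchanged if all agents also see an exogenous public signal with the same law for $N$ and $N+1$ agents. This includes the context signal of [8] whenever $\lceil N/R\rceil=\lceil(N+1)/R\rceil$.

### 4.2 Sustainable Shares

**Theorem 4.2.** *For $c\le R+1$, ROLLCALL sustains against $c$ the shares*

$$x_N=\begin{cases}\min\{1,R/N\},&c<R,\\[2pt] \min\{1,(R/(R+1))^{N-R}\},&c\in\{R,R+1\}.\end{cases}$$

*Any shares $(y_N)$ sustained against $c$ satisfy $y_N\le x_N$ for every $N$. For $c\ge R+2$, no convention sustains any shares.*

*Proof.* Theorem 3.7 shows that ROLLCALL sustains $(x_N)$. For $c<R$, the upper bound is feasibility. For $c\ge R$, apply (3) to coalitions of size $R$:

$$(R+1)u_{N+1}\le R(u_N+\epsilon)\qquad(N\ge R).\tag{5}$$

In the limit, $y_{N+1}\le\frac R{R+1}y_N$. Together with $y_N\le1$ for $N\le R$, this gives the bound.

Now let $c\ge R+2$ and $N\ge R+1$. Suppose that a convention is $(c,\epsilon)$-resilient at $(N,\delta)$ and at $(N+1,\delta)$. Among $N+1$ agents, a coalition of size $R+2$ can keep one member silent while the others comply. Hence

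$$(R+1)u_N\le(R+2)(u_{N+1}+\epsilon).$$

Combining this with (5), and using $(R+1)^2-R(R+2)=1$, gives

$$u_N\le(R+2)(2R+1)\epsilon.$$

At $N=R+1$, the coalition of all agents can earn $R/(R+1)$ per member, so $u_N\ge R/(R+1)-\epsilon$. This is a contradiction for small $\epsilon$. ∎

### 4.3 Required Patience

Let $1\le c<R$, $N\ge2R$ and $\epsilon=1/(8N)$. Call a horizon $H$ *sufficient* if there is one convention that, for both $n=N$ and $n=N+1$, is $(c,\epsilon)$-resilient at $(n,\delta)$ and has $u_n(\delta)\ge R/n-\epsilon$. Let $H^*$ be the infimum of the sufficient horizons.

**Theorem 4.3.** *Under these assumptions,*

$$\frac{B^{1-R/N}}{4N}\ \le\ H^*\ \le\ O(N^9B).$$

*If also $N\ge c(c+1)$, then $H^*\ge B/(8N)$.*

*Proof.* The upper bound follows from Theorem 3.7.

For the lower bound, substitute $u_N\le R/N$ and $u_{N+1}\ge R/(N+1)-\epsilon$ into (3):

$$2\epsilon+\rho H\ \ge\ \frac R{N+1}-\frac{cR}{(c+1)N}\ =\ \frac{R(N-c)}{(c+1)N(N+1)}\ \ge\ \frac1{2N}.$$

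The last step uses $c+1\le R$ and $N-c\ge(N+1)/2$. Therefore

$$H\ge\frac1{4N\rho}=\frac{B}{4N\,B(c,N+1)}.$$

Bernoulli's inequality gives $(1-i/N)^{N/R}\ge1-i/R$, so $B(c,N+1)\le B(c,N)\le B^{R/N}$. If $N\ge c(c+1)$, then $1/B(c,N)\ge1-c(c+1)/(2N)\ge1/2$. ∎

By (1), it follows that in this range $H^*$ is polynomial in $N$ exactly when $c=O(\sqrt{R\log N})$. The coalitions that polynomially patient agents can deter may thus be far smaller than the limit $R-1$ of Theorem 4.2.

### 4.4 Random Populations

The loss with a single resource persists when the agents have an accurate prior on $N$. Suppose that $N$ is Poisson with mean $\lambda$. From an agent's viewpoint, the number $h$ of other agents is then also Poisson with mean $\lambda$ [15].

**Corollary 4.4.** *Let $R=1$. For every $\delta$ and every symmetric Bayes–Nash equilibrium, the expected total payoff $\mathbb E[Nu_N(\delta)]$ is $O(\sqrt{\ln\lambda/\lambda})$ as $\lambda\to\infty$.*

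*Proof.* Write $U=u_{h+1}(\delta)$ and $Z=h/\lambda-1$. The total payoff is $\lambda\mathbb E[U]$. The deviation in Theorem 4.1, with $c=R=1$, does not depend on $N$. Therefore

$$\mathbb E[U]\ge2\,\mathbb E[u_{h+2}(\delta)]=2\,\mathbb E[(1+Z)U],$$

which gives $\mathbb E[U]\le2\,\mathbb E|ZU|$.

An agent can always monitor, so $\mathbb E[U]\ge0$. Also $U\le1/(h+1)$ and $\mathbb E[1/(h+1)]\le1/\lambda$. Hence $\mathbb E|U|\le2/\lambda$.

Put $\eta=4\sqrt{\ln\lambda/\lambda}$. For large $\lambda$, the Chernoff bound gives $\Pr[|Z|>\eta]\le2\lambda^{-16/3}$. Since $U$ is bounded and $\mathbb E[Z^2]=1/\lambda$, the Cauchy–Schwarz inequality yields $\mathbb E|ZU|\le2\eta/\lambda+O(\lambda^{-3})$. ∎

The population here is known to a relative accuracy of $\lambda^{-1/2}$, and yet almost all the value of the resource is lost.

## 5 Conclusion

Patient agents who do not know their number can sustain fair and efficient sharing by themselves exactly when coalitions are smaller than the number of resources. For coalitions of size $R$ or $R+1$, the best share decays geometrically in $N$. For larger coalitions, no convention is self-enforcing. Below the threshold, and for $N\ge2R$, a birthday probability governs the required patience.

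ROLLCALL establishes what is possible, and its polynomial overhead is too large for practice. Under discounting it is an approximate equilibrium, and its guarantee after deviations is not uniform over histories. A smaller polynomial, uniform guarantees, noisy feedback, and agents who arrive and leave remain open.

## A Appendix

### A.1 Recovery from an Arbitrary History

**Theorem A.1.** *Let $c\le R+1$. Consider any history of length $t_0$, in which any agents may have deviated. Parts (1) and (2) of Theorem 3.7 hold for the continuation, with a finite constant that depends only on $N,R,c,\zeta$ and $t_0$. This remains true if the coalition is told the whole history.*

*Proof.* Call an agent honest if it complies from $t_0$ on. Let $t_1\ge t_0$ be the next start of a period. The steps before $t_1$ change any total payoff by a bounded amount.

*Suppose that some honest agent is not settled at $t_1$.* Ringing lasts less than a period. So one of the next two periods, say $P$, has an honest candidate. If not all honest agents are candidates in $P$, then by Lemma 3.2 none is settled at its end. In period $P+1$, either all are candidates or again none settles. In the latter case all ringing has ended, and all are candidates in period $P+2$.

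Within a bounded time, then, a period starts in which all honest agents are candidates. The proofs of Theorems 3.6 and 3.7 apply from that point.

*Suppose that all honest agents are settled at $t_1$.* If there is no coalition, Lemma 3.2(3) shows that they are in the correct rotation, which continues forever.

Otherwise a spell is in progress, and we may again assume $N>R$ and $h\ge1$. The proof of Lemma 3.5 applies to its remainder, with one extra partial round. It bounds the expected surplus in terms of the period that launched the spell, which precedes $t_1$. Allow one more unit for the veto step that follows the spell. The charging argument of Theorem 3.7 covers all the remaining steps. ∎
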